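# Posterior Sampling with Delayed Feedback in Linear MDPs: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling is a natural way to explore when feedback arrives late. Kuang, Yin, Wang, Wang and Ma (2023) introduced Delayed-PSVI for linear MDPs and gave the high-probability regret bound $\widetilde O(\sqrt{d^3H^3T}+d^2H^2\mathbb E[\tau])$ under sub-exponential delays. We prove this theorem, for the same algorithm and parameters, from three short lemmas. The proof needs no covering argument, no optimism uniform over states and actions, and no bound on the longest delay. It also lowers the delay term to $\widetilde O(dH^2\mathbb E[\tau])$ and requires only that the delays have a finite mean. The Langevin variant, Delayed-LPSVI, follows from the same proof after one further calculation.

## 1 Introduction

A reinforcement learning (RL) agent often has to start a new episode before the outcomes of earlier ones are known. A good regret bound should charge only an additive price for this wait. Kuang et al. [1] gave such a bound for posterior sampling (PS) in linear MDPs. Their algorithm runs least-squares value iteration on the trajectories received so far, and at each step takes the maximum of logarithmically many Gaussian samples.

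An analysis of this algorithm has three tasks: (a) the regression labels depend on the data through the next value function; (b) a small ensemble must supply enough optimism; (c) the design matrix lags behind the actions taken. In [1] these take twelve lemmas and an appendix of auxiliary results, with ten more lemmas for the Langevin variant. We know of no other proof of the theorem. Our contribution is one short argument for each task.

- **A density ratio replaces covering.** The sampled weights have bounded density with respect to a fixed Gaussian. A moment bound for a fixed value function therefore transfers to the sampled one.
- **One Markov inequality replaces uniform optimism.** We need optimism only at past data points and, on average, along an optimal policy. This also closes a gap, since the uniform optimism asserted in [1, Lemma B.5] can fail (Appendix A.2).
- **A reweighting handles the delays.** Once uncertain feature vectors are scaled down, the missing episodes can at most double the design matrix. Only their number matters.

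| | Kuang et al. [1] | This paper |
|---|---|---|
| Regression error | net over value functions | Gaussian density ratio |
| Sampling error | net over features | one $\chi^2$ tail |
| Optimism | at all $(s,a)$ | outside a set of small measure |
| Delays | inverse decomposition, trace bounds, longest delay | one matrix comparison |
| Delay distribution | sub-exponential | finite mean |
| Delay term | $\widetilde O(d^2H^2\mathbb E[\tau])$ | $\widetilde O(dH^2\mathbb E[\tau])$ |

*Table 1: The two analyses of Delayed-PSVI. Both have leading term $\widetilde O(\sqrt{d^3H^3T})$.*

Beyond elementary probability and linear algebra, we quote only Hoeffding's lemma and the Azuma–Hoeffding inequality (Appendix D).

### 1.1 Related Work

**Delayed feedback.** The delay analysis of [1] builds on Howson et al. [2]. Bounding the number of missing observations by the mean delay is standard [2, 3]. Yang et al. [4] obtain a $dH^2\mathbb E[\tau]$ term for a batched UCB method, and Schlisselberg et al. [5] obtain a dimension-free term for phased elimination in linear bandits. Constant-factor comparisons of stale and current design matrices appear in parallel and federated bandits [6, 7]. The weights in Lemma B.1 are modeled on the uncertainty weights that He et al. [8] use against corruption. Here they occur only in the proof.

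**Posterior sampling.** Ishfaq et al. [9] obtain optimism in value iteration by maximizing over an ensemble, whose size in the linear case is proportional to $d$. Efroni et al. [10] test optimism against the occupancy measure of an optimal policy. Cassel et al. [11] obtain a simple analysis with a logarithmic ensemble, for a different algorithm that runs a separate value iteration for each member. Our test measure adapts this idea of non-uniform optimism to a maximum taken at every step.

**Langevin Monte Carlo.** The Gaussian law of the Langevin iterates for a quadratic loss is computed in [1, 12, 13]. We repeat that calculation in Appendix C.

**RL with function approximation.** Jin et al. [14] control data-dependent value functions by combining a covering argument with the self-normalized bound of [15]. We reprove the fixed-time case of that bound by the same Gaussian mixture. Our replacement for covering is an instance of the max-information principle from adaptive data analysis [16]. The regret decomposition is the usual value-difference identity; see [17].

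## 2 Preliminaries

We consider an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with reward functions $r_h:\mathcal S\times\mathcal A\to[0,1]$. As usual, maxima over actions are assumed to be attained and measurable. We write $\|x\|_A^2=x^\top Ax$ and $(\mathbb P_hf)(s,a)=\int f\,d\mathbb P_h(\cdot\mid s,a)$.

**Definition 1 (Linear MDP [1, 14]).** There are a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, vectors $\theta_h$ and vector-valued measures $\mu_h$ such that
$$r_h(s,a)=\phi(s,a)^\top\theta_h,\qquad \mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot).$$
Moreover $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for bounded $f$.

The last condition is automatic in [1], where the coordinates of $\mu_h$ are probability measures.

Let $V_h^\pi(s)$ be the expected reward that policy $\pi$ collects from state $s$ at step $h$ onward. Let $\pi^*$ be an optimal policy, with value $V_h^*$. In episode $k$ the agent starts from a state $s_1^k$, which may depend on the past, and follows a policy $\pi^k$. With $T=KH$, the regret is
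$$R(T)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$
We abbreviate $\phi_h^k=\phi(s_h^k,a_h^k)$ and $r_h^k=r_h(s_h^k,a_h^k)$.

### 2.1 Delayed Feedback Model

**Definition 2 (Episodic delay).** The trajectory of episode $j$ has a delay $\tau_j\in\{0,1,2,\dots\}$. The episodes available for planning episode $k$ are
$$\mathcal O_k=\{j:\ j+\tau_j\le k-1\}.$$

**Assumption 1.** The delays are i.i.d. with finite mean $\mathbb E[\tau]$, and are independent of the randomness of the environment and of the algorithm.

**Remark 1.** In [1] the delays are also required to be sub-exponential. Their independence from the trajectories is implicit there, and is used when a martingale bound is applied to the observed episodes alone.

## 3 Delayed Posterior Sampling Value Iteration

We recall the algorithm of [1], with $\lambda=\sigma^2=1$ as in their theorem. The noise scale $\nu_k$ may be constant or vary with the episode.

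> **Algorithm 1 (Delayed-PSVI [1]).** In episode $k$, set $\widetilde V_{H+1}^k=0$ and do the following for $h=H,\dots,1$.
>
> 1. Form the labels $y_j=r_h^j+\widetilde V_{h+1}^k(s_{h+1}^j)$ for $j\in\mathcal O_k$.
> 2. Set $\Omega_h^k=I+\sum_{j\in\mathcal O_k}\phi_h^j(\phi_h^j)^\top$ and $\widehat w_h^k=(\Omega_h^k)^{-1}\sum_{j\in\mathcal O_k}\phi_h^jy_j$.
> 3. Draw $\widetilde w_h^{k,1},\dots,\widetilde w_h^{k,M}$ independently from $\mathcal N(\widehat w_h^k,\nu_k^2(\Omega_h^k)^{-1})$.
> 4. Set $\widetilde Q_h^k=\max_m\phi^\top\widetilde w_h^{k,m}$ and $\widetilde V_h^k(s)=\max_a\min\{\widetilde Q_h^k(s,a),H-h+1\}$. Let $\pi_h^k(s)$ attain the last maximum.
>
> Then run $\pi^k$ for one episode.

Fix $\delta\in(0,1)$ and put $L=\log(4HK/\delta)>1$. We allow any deterministic parameters such that
$$M\ge18L,\qquad 2H\sqrt{dM\log(4k)}\le\nu_k\le\nu\quad\text{for all }k\in[K].\tag{1}$$

**Theorem 1.** *Under Assumption 1 and (1), in any linear MDP, Delayed-PSVI satisfies with probability at least $1-\delta$*
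$$R(T)\le 8\nu dH\sqrt{MKL}+4dH^2L\big(\mathbb E[\tau]+L\big).\tag{2}$$
*The parameters of [1, Theorem 1] satisfy (1). For them, (2) gives*
$$R(T)\le c\sqrt{d^3H^3T\iota}+4dH^2\,\mathbb E[\tau]\,\iota,\qquad \iota=\log^4(4dHK/\delta),\tag{3}$$
*where $c$ is an absolute constant.*

**On the complexity bound.** Inequality (3) implies [1, Theorem 1] and saves a factor $d$ in its delay term. The delay distribution enters only through its mean. Since $R(T)\le T$ always, we also obtain a bound in expectation.

**Corollary 1.** *With the parameters of [1] for $\delta=1/(2T)$, we have $\mathbb E[R(T)]=\widetilde O(\sqrt{d^3H^3T}+dH^2\mathbb E[\tau])$.*

### 3.1 Sketch of the analysis

The regret of an episode equals the expected Bellman residual under $\pi^k$ minus the expected residual under $\pi^*$.

Lemma B.3 shows that the Bellman target lies within one standard deviation of the sampling mean, in every direction. A fixed pair $(s,a)$ is then underestimated by all $M$ samples with probability at most $e^{-M/6}$. Hence $\pi^*$ rarely visits an underestimated pair (Lemma B.2), and its residual costs at most $H^2$ over all episodes.

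Under $\pi^k$ the residual is at most $\min\{H,\beta\|\phi\|_{\Omega^{-1}}\}$, where $\beta=5\nu\sqrt{dM}$. Lemma B.1 bounds the sum of these terms using the number of missing episodes, which is $O(\mathbb E[\tau]+L)$.

The algorithm does not truncate its values from below, so its labels are not automatically bounded. Lemma B.2 settles this too, because optimism at the data points makes all labels nonnegative. The complete proof is in Appendix B.

## 4 Delayed Posterior Sampling via Langevin Dynamics

Delayed-LPSVI [1] changes only line 3 of Algorithm 1. Each sample is the endpoint $w_N$ of an independent chain
$$w_0=0,\qquad w_t=w_{t-1}-\eta\nabla\mathcal L(w_{t-1})+\sqrt{2\eta\gamma_k}\,\epsilon_t,$$
where the $\epsilon_t$ are i.i.d. $\mathcal N(0,I)$ and $\mathcal L(w)=\sum_{j\in\mathcal O_k}(w^\top\phi_h^j-y_j)^2+\|w\|^2$. Let $\kappa$ be the condition number of $\Omega_h^k$.

**Theorem 2.** *Suppose Assumption 1 and (1) hold. At each $(k,h)$, take $\gamma_k=4\nu_k^2$, $\eta=1/(4\lambda_{\max}(\Omega_h^k))$, and $N$ with $(1-\frac1{2\kappa})^{2N}\le\frac1{2K}$. Then Delayed-LPSVI satisfies (2) with probability at least $1-\delta$. The parameters of [1, Theorem 2] meet these conditions and give (3).*

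**On the analysis.** The proof of Theorem 1 tolerates a small bias in the mean of the samples and a constant factor in their covariance. Appendix C checks that the chain stays within these tolerances.

## 5 Conclusion

The regret bounds of Delayed-PSVI and Delayed-LPSVI follow from a density ratio, a Markov inequality and a comparison of two design matrices. The same arguments reduce the delay term and remove the tail assumption on the delays. They leave the leading term unchanged, and they do not address delays that depend on the trajectory.

# Appendices

## A Some Properties

### A.1 The original parameters

Theorem 1 of [1] takes $M=L/\log(64/63)$. After rounding up, $63L\le M\le65L$. Its noise scale $\nu_k=C_{\delta/4}$ is defined implicitly by
$$\nu_k=H\sqrt{8\Big[\tfrac d2\log(k+1)+dM\log\Big(1+\tfrac{2\sqrt{8k^3}\,b_k}{H}\Big)+\log\tfrac8\delta\Big]}+2H\sqrt d,$$
$$b_k=2H\sqrt{dk}+\nu_k\big(\sqrt{2d}+\sqrt{2\log(4M/\delta)}\big).$$
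Since $b_k\ge2H$, the middle logarithm is at least $\log(4k)$, so (1) holds with $\nu=\max_k\nu_k$. It also holds if the value for $k=K$ is used in every episode.

For the upper bound, $x=\nu_k/H$ satisfies $x^2=O(dM\log(4dMKx/\delta))$. Using $\log x\le x$ shows that $x$ is at most polynomial in $d,M,K,1/\delta$. Substituting this back gives $\nu=O(H\sqrt{dM\log(4dHK/\delta)})$. Both $\nu dH\sqrt{MKL}$ and $dH^2L^2$ are then $O(\sqrt{d^3H^3T\iota})$, so (2) implies (3).

### A.2 Uniform optimism can fail

This subsection is not used in the proofs. Lemmas B.5 and B.7 of [1] assert that, with high probability, $\widetilde Q_h^k$ is optimistic at every state-action pair. Take $H=K=1$, one state, zero rewards, and $d$ actions whose features are the standard basis vectors. The regression estimate and its target both vanish, and the coordinates of the samples are independent centered Gaussians. Optimism at all actions therefore has probability $(1-2^{-M})^d$. Since $M$ does not depend on $d$, this tends to zero as $d\to\infty$.

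## B Regret Analysis for Delayed-PSVI

We regard all delays as drawn in advance. Let $\mathcal G_h^k$ be the $\sigma$-field of everything generated before the samples at $(k,h)$. It includes the delays, the state $s_1^k$, and all earlier trajectories, observed or not.

**The clipped run.** Until Step 4 below, all symbols refer to the *clipped run*, in which line 1 of Algorithm 1 uses $V_{h+1}^k$ in place of $\widetilde V_{h+1}^k$, where
$$V_h^k:=\max\{\widetilde V_h^k,0\}\in[0,H-h+1].$$
Its labels lie in $[0,H]$. Put $w_h^k=\theta_h+\int V_{h+1}^k\,d\mu_h$, so that $\phi^\top w_h^k=r_h+\mathbb P_hV_{h+1}^k\in[0,H-h+1]$. We always have
$$I\preceq\Omega_h^k\preceq kI,\qquad\|w_h^k\|\le H\sqrt d,\qquad\|\widehat w_h^k\|_{\Omega_h^k}\le H\sqrt k.\tag{4}$$
The last bound follows from $\|\widehat w\|_\Omega^2=\sum_{j\in\mathcal O_k}y_j\,\widehat w^\top\phi_h^j\le\|y\|\,\|\widehat w\|_\Omega$.

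**The sampler.** We use only that, given $\mathcal G_h^k$, the $M$ samples are i.i.d. $\mathcal N(\bar w_h^k,\Theta_h^k)$ with
$$\|\bar w_h^k-\widehat w_h^k\|_{\Omega_h^k}\le H,\qquad \nu_k^2(\Omega_h^k)^{-1}\preceq\Theta_h^k\preceq4\nu_k^2(\Omega_h^k)^{-1}.\tag{5}$$
For Delayed-PSVI this is immediate, with $\bar w_h^k=\widehat w_h^k$.

**The good event.** Define the set of underestimated pairs, and a test measure of total mass $k$, by
$$B_h^k=\{(s,a):\widetilde Q_h^k(s,a)<\phi(s,a)^\top w_h^k\},$$
$$\rho_h^k(B)=\Pr\nolimits_{\pi^*}\big((s_h,a_h)\in B\mid s_1=s_1^k\big)+\#\{j<k:(s_h^j,a_h^j)\in B\}.$$
Let $\mathcal E$ be the event that the following hold for all $k$ and $h$:

- **(E1)** $\|\bar w_h^k-w_h^k\|_{\Omega_h^k}\le\nu_k$;
- **(E2)** $\max_m\|\widetilde w_h^{k,m}-\bar w_h^k\|_{\Omega_h^k}\le4\nu_k\sqrt{dM}$;
- **(E3)** $\rho_h^k(B_h^k)<1/K$.

**Proof of Theorem 1.** By Appendix A.1 it suffices to prove (2). Lemmas B.2 and B.3 below, with $M\ge18L$, give
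$$\Pr(\mathcal E^c)\le HK\big(4^{-M}+e^{-M/2}+K^2e^{-M/6}\big)\le3HK^3e^{-3L}\le\delta/4.$$

Define the residual $e_h^k(s,a)=V_h^k(s)-\phi(s,a)^\top w_h^k\in[-H,H]$. Let $\mathbb E_\pi$ average over a trajectory of $\pi$ from $s_1^k$, with these functions held fixed. Telescoping gives $\mathbb E_\pi\sum_he_h^k(s_h,a_h)=V_1^k(s_1^k)-V_1^\pi(s_1^k)$ for every $\pi$. Hence
$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)=\underbrace{-\,\mathbb E_{\pi^*}\sum_he_h^k(s_h,a_h)}_{\Delta_{\rm opt}^k}+\underbrace{\mathbb E_{\pi^k}\sum_he_h^k(s_h,a_h)}_{\Delta_{\rm est}^k}.$$

**Step 1: the optimism term.** If $(s,a)\notin B_h^k$, then
$$\widetilde V_h^k(s)\ge\min\{\widetilde Q_h^k(s,a),H-h+1\}\ge\phi(s,a)^\top w_h^k\ge0.\tag{6}$$
Thus $e_h^k\ge-H\mathbf 1_{B_h^k}$. On $\mathcal E$, (E3) gives $\Delta_{\rm opt}^k\le H^2/K$ for every $k$.

**Step 2: the estimation term.** Put $\beta=5\nu\sqrt{dM}$. On $\mathcal E$, (E1), (E2) and Cauchy–Schwarz give
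$$\widetilde Q_h^k\le\phi^\top w_h^k+\beta\|\phi\|_{(\Omega_h^k)^{-1}}$$
at every pair. The right side is nonnegative, so at $a=\pi_h^k(s)$ it also bounds $V_h^k(s)$. Therefore $e_h^k\le\min\{H,\beta\|\phi\|_{(\Omega_h^k)^{-1}}\}$ along $\pi^k$. Consequently, on $\mathcal E$,
$$\Delta_{\rm est}^k\le\mathbb E_k[X_k],\qquad X_k:=\sum_{h=1}^H\min\big\{H,\beta\|\phi_h^k\|_{(\Omega_h^k)^{-1}}\big\},$$
where $\mathbb E_k$ conditions on everything before the rollout of episode $k$. We have $X_k\in[0,H^2]$ whether or not $\mathcal E$ holds. By Azuma–Hoeffding, except with probability $e^{-L}\le\delta/4$,
$$\sum_k\mathbb E_k[X_k]\le\sum_kX_k+H^2\sqrt{2KL}.$$

**Step 3: the delays.** The number of missing episodes is
$$Z_k=k-1-|\mathcal O_k|=\sum_{j<k}\mathbf 1\{\tau_j\ge k-j\}.$$
This is a sum of independent indicators, with mean at most $\sum_{i\ge1}\Pr(\tau\ge i)=\mathbb E[\tau]$. So $\mathbb E[e^{Z_k}]\le e^{(e-1)\mathbb E[\tau]}$. By Markov's inequality, except with probability $Ke^{-L}\le\delta/4$,
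$$k-|\mathcal O_k|\le U:=1+2\mathbb E[\tau]+L\qquad\text{for all }k.$$

Fix $h$ and put $z_k=\min\{\|\phi_h^k\|^2_{(\Omega_h^k)^{-1}},1/U\}$. Whichever term attains this minimum,
$$\min\big\{H,\beta\|\phi_h^k\|_{(\Omega_h^k)^{-1}}\big\}\le\beta\sqrt{z_k}+HUz_k.$$
Lemma B.1 gives $\sum_kz_k\le2dL$, and hence $\sum_k\sqrt{z_k}\le\sqrt{2dKL}$. Sum over $h$ and add Steps 1 and 2. With probability at least $1-\delta$, the event $\mathcal E$ holds and
$$R(T)\le H^2+H^2\sqrt{2KL}+5\sqrt2\,\nu dH\sqrt{MKL}+2dH^2LU.$$
Since $\nu\ge4H$, the first two terms total at most $\frac34\nu H\sqrt{KL}$. Also $U\le2(\mathbb E[\tau]+L)$. This proves (2) for the clipped run.

**Step 4: removing the clipping.** On $\mathcal E$ we have $\rho_h^k(B_h^k)<1$, so no pair $(s_h^j,a_h^j)$ with $j<k$ lies in $B_h^k$. By (6), $V_h^k(s_h^j)=\widetilde V_h^k(s_h^j)$ for all $j<k$ and all $h$. Thus clipping changes no label. Run the original algorithm with the same randomness. By induction along the order of computation, on $\mathcal E$ it produces the same labels, samples, policies and trajectories, and so has the same regret. ∎

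### B.1 Bounding the delayed error

**Lemma B.1.** *Let $\phi_1,\dots,\phi_K\in\mathbb R^d$ have norm at most 1. Let $\mathcal O_1\subseteq\dots\subseteq\mathcal O_K$ satisfy $\mathcal O_k\subseteq[k-1]$ and $k-|\mathcal O_k|\le U$. Put $\Omega_k=I+\sum_{j\in\mathcal O_k}\phi_j\phi_j^\top$. Then*
$$\sum_{k=1}^K\min\big\{\|\phi_k\|^2_{\Omega_k^{-1}},1/U\big\}\le2d\log(1+K).$$

**Proof.** Choose $\psi_k=c_k\phi_k$, with $c_k\in[0,1]$, so that $\|\psi_k\|^2_{\Omega_k^{-1}}$ equals the $k$-th summand. By Cauchy–Schwarz, $\psi_j\psi_j^\top\preceq\Omega_j/U\preceq\Omega_k/U$ for $j\le k$. Separating the observed indices from the at most $U$ others gives
$$\Sigma_k:=I+\sum_{j\le k}\psi_j\psi_j^\top\preceq\Omega_k+\sum_{j\in[k]\setminus\mathcal O_k}\psi_j\psi_j^\top\preceq2\Omega_k.$$
By the rank-one determinant formula,
$$\tfrac12\|\psi_k\|^2_{\Omega_k^{-1}}\le\|\psi_k\|^2_{\Sigma_k^{-1}}=1-\frac{\det\Sigma_{k-1}}{\det\Sigma_k}\le\log\frac{\det\Sigma_k}{\det\Sigma_{k-1}}.$$
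The right side sums to $\log\det\Sigma_K\le d\log(1+K)$. ∎

### B.2 Proof of anti-concentration

In the next two lemmas $(k,h)$ is fixed, and we drop these indices where possible.

**Lemma B.2.** *The probability that (E1) holds and (E3) fails is at most $K^2e^{-M/6}$.*

**Proof.** Condition on $\mathcal G_h^k$, which determines $w,\bar w,\Omega,\Theta$ and $\rho$, and suppose (E1) holds. For a fixed pair $(s,a)$ with feature $\phi$, (5) gives
$$\phi^\top(w-\bar w)\le\nu_k\|\phi\|_{\Omega^{-1}}\le\|\phi\|_\Theta.$$
The right side is the standard deviation of $\phi^\top\widetilde w^m$. So each sample falls strictly below $\phi^\top w$ with probability at most $\Pr(\mathcal N(0,1)\le1)<0.842<e^{-1/6}$. By independence, $(s,a)\in B$ with probability at most $e^{-M/6}$. Fubini's theorem gives $\mathbb E[\rho(B)\mid\mathcal G_h^k]\le Ke^{-M/6}$, and Markov's inequality finishes the proof. ∎

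### B.3 Proof of concentration

**Lemma B.3.** *(E1) fails with probability at most $4^{-M}$, and (E2) fails with probability at most $e^{-M/2}$.*

**Proof.** For $f:\mathcal S\to[0,H]$, put
$$S(f)=\sum_{j\in\mathcal O_k}\phi_h^j\big[f(s_{h+1}^j)-(\mathbb P_hf)(s_h^j,a_h^j)\big],\qquad F(f)=\exp\big(2\|S(f)\|_{\Omega^{-1}}^2/H^2\big).$$

*A fixed function.* Given the delays, $\mathcal O_k$ is fixed. Given also the history up to $(s_h^j,a_h^j)$, the $j$-th bracket is centered and lies in an interval of length $H$. Applying Hoeffding's lemma one term at a time gives, for each $u\in\mathbb R^d$,
$$\mathbb E\exp\Big(\tfrac2Hu^\top S(f)-\tfrac12u^\top(\Omega-I)u\Big)\le1.$$
Averaging over $u\sim\mathcal N(0,I)$ turns this into $\mathbb E[F(f)/\sqrt{\det\Omega}]\le1$. By (4),
$$\mathbb E[F(f)]\le k^{d/2}.\tag{7}$$

*The sampled function.* Suppose $h<H$. Then $V_{h+1}^k=f_W$, where $W\in(\mathbb R^d)^M$ lists the samples at step $h+1$ and $W\mapsto f_W$ is a fixed map into functions with values in $[0,H]$. Given $\mathcal G_{h+1}^k$, each of these samples has law $\mathcal N(\bar w',\Theta')$, where (1), (4) and (5) give
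$$\|\bar w'\|\le2H\sqrt k\le\nu_k\sqrt k,\qquad(\nu_k^2/k)I\preceq\Theta'\preceq4\nu_k^2I.$$
The density of this law with respect to the fixed Gaussian $q=\mathcal N(0,8k\nu_k^2I)$, at any point $x$, is thus at most
$$(8k^2)^{d/2}\exp\Big(\frac{\|x\|^2}{16k\nu_k^2}-\frac{\|x-\bar w'\|^2}{8\nu_k^2}\Big)\le(8k^2)^{d/2}e^{1/8}\le(4k)^d.$$
Here we used $\|x\|^2\le2\|x-\bar w'\|^2+2\|\bar w'\|^2$. The data that define $F$ are $\mathcal G_{h+1}^k$-measurable. Conditioning on $\mathcal G_{h+1}^k$, and then using Fubini's theorem and (7), we obtain
$$\mathbb E[F(V_{h+1}^k)]\le(4k)^{dM}\,\mathbb E\!\int F(f_{W'})\,q^{\otimes M}(dW')\le(4k)^{dM}k^{d/2}.$$
The resulting bound also holds for $h=H$, since $F(0)=1$. By Markov's inequality and (1),
$$\Pr\big(\|S(V_{h+1}^k)\|_{\Omega^{-1}}>\nu_k/2\big)\le(4k)^{dM}k^{d/2}(4k)^{-2dM}\le4^{-M}.$$

The definition of $\widehat w$ gives $\Omega(\widehat w-w)=S(V_{h+1}^k)-w$. Outside the event just bounded, (4) and (5) yield
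$$\|\bar w-w\|_\Omega\le H+\nu_k/2+H\sqrt d\le\nu_k,$$
because $\nu_k\ge4H\sqrt d$. This is (E1).

*The sampling noise.* The variable $Y=\sum_m\|\widetilde w^m-\bar w\|^2_{\Theta^{-1}}$ is $\chi^2$ with $dM$ degrees of freedom. Hence
$$\Pr(Y>4dM)\le e^{-dM}\,\mathbb E[e^{Y/4}]=(\sqrt2/e)^{dM}\le e^{-M/2}.$$
Since $\Omega\preceq4\nu_k^2\Theta^{-1}$ by (5), the bound $Y\le4dM$ implies (E2). ∎

## C Regret Analysis for Delayed-LPSVI

**Proof of Theorem 2.** For (2), it suffices to verify (5) in the clipped run. We have $\nabla\mathcal L(w)=2\Omega(w-\widehat w)$. Put $A=I-2\eta\Omega$, which commutes with $\Omega$ and satisfies $0\preceq A\preceq(1-\frac1{2\kappa})I$. The chain reads
$$w_t-\widehat w=A(w_{t-1}-\widehat w)+\sqrt{2\eta\gamma_k}\,\epsilon_t.$$
So $w_N$ is Gaussian, with mean and covariance
$$\bar w=\widehat w-A^N\widehat w,\qquad\Theta=2\eta\gamma_k\sum_{t=0}^{N-1}A^{2t}=4\nu_k^2(I-A^{2N})(I+A)^{-1}\Omega^{-1}.$$
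Both $I-A^{2N}$ and $(I+A)^{-1}$ have eigenvalues in $[\frac12,1]$, which gives the covariance bounds in (5). By (4), $\|\bar w-\widehat w\|_\Omega\le\|A\|^NH\sqrt k\le H$.

The iteration count in [1, Theorem 2] ensures $(1-\frac1{2\kappa})^N\le1/(4HK^3\sqrt{dK})$, which implies our condition on $N$. Its choice $\gamma_k=16C_{\delta/4}^2$ corresponds to $\nu_k=2C_{\delta/4}$. Here $C_{\delta/4}$ is the expression in Appendix A.1 with $\sqrt{\gamma_k}$ in place of $\nu_k$ inside $b_k$. The estimates there apply up to constants and give (1) and (3). ∎

## D Auxiliary Inequalities

**Hoeffding's lemma.** If $X$ has mean zero and lies in an interval of length $H$, then $\mathbb E[e^{tX}]\le e^{t^2H^2/8}$ for all real $t$.

**Azuma–Hoeffding inequality.** If $D_1,\dots,D_K$ are martingale differences with $|D_k|\le b$, then $\Pr(\sum_kD_k>b\sqrt{2Kx})\le e^{-x}$ for all $x>0$.
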